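# Approximating the Unknown Growth Parameter in Error Bound Conditions: A Fourth-Root Algorithm and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a quadratic error bound, the linear rate of SVRG and other first-order methods is governed by a growth parameter $c$. Adaptive methods are motivated by the belief that $c$ is hard to estimate. We study how accurately it can be estimated. For piecewise convex quadratic problems in $d$ variables with a unique solution, we give a deterministic polynomial-time algorithm that bounds $c$ from above within a factor $\widetilde O(d^{1/4})$. Its core is a linear program that approximates the diameter of any polytope with $m$ facets, or of its image in $\mathbb R^d$, within a factor $2(d\log 2m)^{1/4}$. This improves the classical factor $\sqrt{d/\log d}$, which is optimal for oracle algorithms. The exponent $1/4$ is optimal for the LASSO under the planted sparse vector hypothesis. Without uniqueness, we prove that approximating $c$ within $2^{d^{1-\gamma}}$ is NP-hard for every $\gamma>0$, even for LASSO problems with small integer data. When the solution set has dimension $k$, the cost of approximation is $d^{\Theta(k)}$ under the exponential time hypothesis.

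## 1 Introduction

Many learning tasks lead to the finite-sum problem

$$\min_{x\in\Omega}F(x)\triangleq\frac1n\sum_{i=1}^n f_i(x)+\Psi(x),\tag{1}$$

where the $f_i$ are smooth convex losses, $\Psi$ is a convex regularizer, and $\Omega\subset\mathbb R^d$ is compact and convex. Let $F_*$ be the optimal value and $\Omega_*$ the optimal set. The quadratic error bound (QEB) is the inequality

$$\operatorname{dist}(x,\Omega_*)\le c\,(F(x)-F_*)^{1/2}\qquad\forall x\in\Omega.\tag{2}$$

We call the smallest valid $c$ the *growth parameter*. It is finite for the LASSO and for other piecewise convex quadratic (PCQ) problems [17, 2]. The stochastic variance reduced gradient (SVRG) method [13] then converges linearly, provided that its epoch length is at least a constant times $Lc^2$, where $L$ is the smoothness constant of the losses [10].

Xu, Lin and Yang [27] pointed out that $c$ is rarely available, and designed an SVRG variant that adjusts its epoch length while it runs. Their method needs only a value that works along its own trajectory, so it does not produce a valid constant in (2). This leaves open the question behind their work: **how accurately can the growth parameter be computed?** The available general bounds pass through Hoffman constants. These are NP-hard to approximate and can exceed $c$ by an arbitrary factor.

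We say that an algorithm *approximates $c$ within a factor $\beta$* if it returns $\hat c$ with $c\le\hat c\le\beta c$. We show that the answer depends on the dimension of the solution set. For the LASSO with $n$ polynomial in $d$, our results are as follows, where $\gamma>0$ is arbitrary.

| Solution set | Algorithm (Theorem 4) | Lower bound (Theorems 5 and 6) |
|---|---|---|
| One point | Factor $\widetilde O(d^{1/4})$ in polynomial time | No factor $d^{1/4-\gamma}$ in polynomial time, under the planted sparse vector hypothesis |
| Dimension $k$ | Factor $\widetilde O(d^{1/4}+\sqrt k)$ with $d^{O(k)}$ overhead | No factor $2^{d^{1-\gamma}}$ in time $f(k)d^{o(k)}$, under the exponential time hypothesis |
| Arbitrary | Only exponential a priori bounds | Factor $2^{d^{1-\gamma}}$ is NP-hard |

Estimating $c$ requires maximizing a distance over each level set of $F$, which is a nonconvex problem. For a convex body accessed through an oracle, polynomially many queries cannot beat the factor $\sqrt{d/\log d}$ [4]. We get past this barrier by using the fact that learning objectives are sums of functions of one linear form each.

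**Definition 1** (Ridge form). *Set $F=+\infty$ outside $\Omega$. We say that $F$ has a ridge form with $m$ terms if*

$$F(x)=\min\Big\{G(z)\triangleq\sum_{i=1}^m\phi_i(\langle a_i,z\rangle)\ :\ z\in\mathbb R^D,\ \Pi z=x\Big\},\tag{3}$$

*where $\Pi\in\mathbb R^{d\times D}$, each $\phi_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed and convex, and the minimum is attained whenever it is finite.*

Each loss of a linear predictor contributes one term, and so does each linear inequality. The auxiliary variables in $z$ accommodate polyhedral regularizers and constraints. Our approximation factor does not depend on $D$, and depends only logarithmically on $m$.

## 2 Related work

Error bounds yield linear rates for many first-order methods [2, 20]. Besides [27], methods that adapt to an unknown growth parameter include restarted accelerated variance reduction [24] and the recent optimal methods of [12]. Explicit bounds on the relevant constants for $\ell_1$ and other polyhedral regularizers appear in [2, 5]. We know of no earlier polynomial-time estimate of $c$ with a polynomial approximation guarantee.

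The Hoffman constant [11] is NP-hard to approximate, by Tunçel's theorem on the Vavasis–Ye condition measure [25] and the equivalences in [22]. That constant is a supremum over all right-hand sides, whereas $c$ belongs to one instance. Its hardness does not transfer to $c$, as Theorem 4 illustrates. Restricted eigenvalue conditions are also NP-hard to verify [7], but they quantify over all small supports.

For the diameter of a polytope given by inequalities, the best general factor we know of is $O(\sqrt{d/\log d})$, due to Brieden et al. [4]. No constant factor is possible unless P = NP [3]. For an intersection of $m$ centered slabs, semidefinite programming gives $O(\sqrt{\log m})$ [21]. That result covers neither asymmetric polytopes nor their projections.

Our relaxation multiplies pairs of constraints, an idea due to Sherali–Adams and Lovász–Schrijver [23, 18]. For sections of the $\ell_1$ ball, a fourth root already follows from $\|x\|_2^2\le\|x\|_1\|x\|_\infty$ and the linear programs of [14]. Our NP-hardness proof draws on the hardness of polytope containment [9] and on the encoding of cliques by planar convex configurations in [15].

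## 3 Approximating the growth parameter

In this section, we first estimate the diameter of one level set and then combine the levels. Norms without a subscript are Euclidean. Define

$$S(\epsilon)=\{x:F(x)\le F_*+\epsilon\},\qquad r(\epsilon)=\sup_{x\in S(\epsilon)}\operatorname{dist}(x,\Omega_*).$$

Then $c=\sup_{\epsilon>0}r(\epsilon)/\sqrt\epsilon$.

### 3.1 The diameter of one level set

Fix $\epsilon>0$ and write $S=S(\epsilon)$. Let $V(\epsilon)$ be the optimal value of the following problem in $u\in\mathbb R^D$, $p\in\mathbb R^m_+$ and $X\in\mathbb R^{d\times D}$:

$$
\begin{aligned}
\sup\quad&\operatorname{tr}(X\Pi^\top)\\
\text{s.t.}\quad&\sum_{i=1}^m\big[\phi_i(\langle a_i,u\rangle+p_i)+\phi_i(\langle a_i,u\rangle-p_i)\big]\le2(F_*+\epsilon),\\
&Xa_i\in2p_i\,(S-S),\qquad i=1,\dots,m.
\end{aligned}\tag{4}
$$

This problem is convex, since $\{(v,t):t\ge0,\ v\in t(S-S)\}$ is a convex cone. One can think of $u$ as the midpoint of a chord, of $2p_i$ as the chord's extent along $a_i$, and of $X$ as the outer product of the chord with itself.

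**Theorem 2.** *Suppose $F$ has a ridge form with $m$ terms, and let $\Delta$ be the diameter of $S(\epsilon)$. Then*

$$\Delta^2\le V(\epsilon)\le4\sqrt{d\log(2m)}\;\Delta^2.$$

*Proof.* Take $x,x'\in S$, and let $z,z'$ attain the corresponding minima in (3). Set

$$u=\tfrac12(z+z'),\qquad p_i=\tfrac12|\langle a_i,z-z'\rangle|,\qquad X=(x-x')(z-z')^\top.$$

The sum in (4) equals $G(z)+G(z')$, and $Xa_i=\pm2p_i(x-x')$. So this point is feasible. Its value is $\|x-x'\|^2$, which proves the lower bound.

Now let $(u,p,X)$ be any feasible point. We claim that, for $\xi\in\mathbb R^D$,

$$|\langle a_i,\xi\rangle|\le p_i\ \text{ for all }i\quad\Longrightarrow\quad\Pi\xi\in S-S.\tag{5}$$

The function $s\mapsto\phi_i(t+s)+\phi_i(t-s)$ is even and convex, hence nondecreasing in $|s|$. The first constraint therefore gives $G(u+\xi)+G(u-\xi)\le2F_*+2\epsilon$. Both terms are at least $F_*$, so $\Pi(u\pm\xi)\in S(2\epsilon)$. For any $x_*\in\Omega_*$, convexity gives $\frac12(x_*+\Pi(u\pm\xi))\in S$. The difference of these two points is $\Pi\xi$, which proves (5).

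Write $Xa_i=2p_iv_i$ with $v_i\in S-S$. Let $\zeta\sim N(0,I_d)$, and put

$$\mu=2\max_i|\langle v_i,\zeta\rangle|,\qquad h(\zeta)=\sup_{v\in S-S}\langle v,\zeta\rangle.$$

For every $i$ we have $|\langle a_i,X^\top\zeta\rangle|=2p_i|\langle v_i,\zeta\rangle|\le\mu p_i$. By (5), $\Pi X^\top\zeta\in\mu(S-S)$. This also holds when $\mu=0$, because (5) then applies to every multiple of $X^\top\zeta$ and $S$ is bounded. Consequently,

$$\operatorname{tr}(X\Pi^\top)=\mathrm E\langle\zeta,\Pi X^\top\zeta\rangle\le\mathrm E[\mu\,h(\zeta)]\le(\mathrm E\mu^2)^{1/2}(\mathrm Eh(\zeta)^2)^{1/2}.\tag{6}$$

A centered Gaussian variable $Y$ of variance at most one satisfies $\mathrm Ee^{Y^2/4}\le\sqrt2$. By Jensen's inequality, any $m$ such variables satisfy $\mathrm E\max_iY_i^2\le4\log(2m)$. Hence

$$\mathrm E\mu^2\le16\log(2m)\max_i\|v_i\|^2\le16\Delta^2\log(2m).$$

Finally, $h(\zeta)\le\Delta\|\zeta\|$ gives $\mathrm Eh(\zeta)^2\le d\Delta^2$. Substituting both bounds in (6) completes the proof. $\square$

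**Corollary 3.** *Let $P=\{z:\langle a_i,z\rangle\le b_i,\ i\le m\}$ be nonempty and bounded, and let $\Delta$ be the diameter of $\Pi P\subset\mathbb R^d$. There is an explicit linear program of polynomial size whose value $V$ satisfies*

$$\Delta\le\sqrt V\le2(d\log2m)^{1/4}\Delta.$$

*Proof.* Let $\phi_i$ be the indicator function of $(-\infty,b_i]$, so that $S=\Pi P$. The first constraint of (4) becomes $\langle a_i,u\rangle+p_i\le b_i$ for all $i$. With new variables $z_i,z_i'$, the second becomes

$$Xa_i=2\Pi(z_i-z_i'),\qquad\langle a_j,z_i\rangle\le p_ib_j,\qquad\langle a_j,z_i'\rangle\le p_ib_j\qquad\forall i,j.$$

This is also correct when $p_i=0$, since $P$ is bounded. Now apply Theorem 2. $\square$

**Remark:** First, (6) allows $d$ to be replaced by the effective dimension $\mathrm Eh(\zeta)^2/\Delta^2$ of the set, which can be much smaller. Second, the linear program also yields a long chord. Let $v(\zeta)$ attain $h(\zeta)$. It depends only on the direction of $\zeta$, so $\mathrm Eh(\zeta)^2\le d\,\mathrm E\|v(\zeta)\|^2$. By (6), at an optimal point either $\max_i\|v_i\|^2$ or $\mathrm E\|v(\zeta)\|^2$ is at least $\Delta^2/(4\sqrt{d\log2m})$. Third, Euclidean norm maximization over $\Pi P$ admits the same factor up to a constant. Indeed, for any $x_0\in\Pi P$, the number $\|x_0\|+\Delta$ lies between the maximum norm and three times that maximum.

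### 3.2 From level sets to the growth parameter

We now work in the Turing model. By a PCQ problem we mean one presented as a convex quadratic program:

$$F(x)=\min\{q(z):z\in P,\ \Pi z=x\},\qquad q(z)=\|Mz-b\|^2+\langle\ell,z\rangle.\tag{7}$$

Here $P$ is a nonempty bounded polyhedron, $\Omega=\Pi P$, and the data are rational with total bit length $N$. We omit the factor $1/n$, which only rescales $c$. Let $m\ge2$ bound both the number of rows of $M$ and the number of inequalities defining $P$.

Let $Z_*$ be the set of minimizers of $q$ over $P$, so that $\Omega_*=\Pi Z_*$. Put $k=\dim Z_*$ and $k_0=\dim\Omega_*\le k$. A rational point $z_*\in Z_*$ can be found in polynomial time [16]. With $g=\nabla q(z_*)$, we have

$$q(z)-F_*=\|M(z-z_*)\|^2+\langle g,z-z_*\rangle,\tag{8}$$

and both terms are nonnegative on $P$. We need two lemmas, whose proofs are in the supplement.

**Lemma 1.** *For each rational $\delta>0$, one can construct in polynomial time a bounded polyhedron with $O(m\log m)$ inequalities and a linear image $K_\delta$ of it such that $S(\delta^2)\subseteq K_\delta\subseteq S(4\delta^2)$.*

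**Lemma 2.** *There is a polynomial $J=J(N)$ such that some $\epsilon\in[4^{-J},4^J]$ satisfies $r(\epsilon)^2\ge c^2\epsilon/2$.*

Let $x_*=\Pi z_*$. Let $W$ be the span of $\Omega_*-x_*$, and let $\Gamma$ be the orthogonal projector onto $W^\perp$. Choose a rational orthogonal basis $e_1,\dots,e_{k_0}$ of $W$ with $1\le\|e_j\|\le2$. Linear programming and Gram–Schmidt orthogonalization compute these objects in polynomial time. Define

$$\psi(x)=\min_{x'\in\Omega_*}\max_{j\le k_0}|\langle e_j,x-x'\rangle|.$$

When the solution is unique, $\Gamma=I$ and we set $\psi=0$.

---

**Algorithm 1** Growth parameter estimation

1: **Input**: a PCQ problem (7).
2: Compute $z_*$, $\Gamma$ and $e_1,\dots,e_{k_0}$.
3: **for** $\delta=2^{-J},2^{-J+1},\dots,2^J$ **do**
4: &emsp;Let $V_\delta$ be the value of the linear program of Corollary 3 for $\Gamma K_\delta$.
5: &emsp;$U_\delta=V_\delta+k_0\big(\max_{x\in K_\delta}\psi(x)\big)^2$
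6: **end for**
7: **Output**: $\hat c^{\,2}=8\max_\delta U_\delta/\delta^2$

---

**Theorem 4.** *Algorithm 1 is deterministic and its output satisfies*

$$c\le\hat c\le O\big((d\log m)^{1/4}+\sqrt{k_0}\big)\,c.$$

*It runs in time $\operatorname{poly}(N)$ when $\Omega_*$ is a single point, and in time $m^{O(k)}\operatorname{poly}(N)$ in general.*

*Proof.* Let $\rho_W(x)$ be the distance from $(I-\Gamma)(x-x_*)$ to $\Omega_*-x_*$. Orthogonality and the choice of the $e_j$ give

$$\operatorname{dist}(x,\Omega_*)^2=\|\Gamma(x-x_*)\|^2+\rho_W(x)^2,\qquad\tfrac12\psi(x)\le\rho_W(x)\le\sqrt{k_0}\,\psi(x).\tag{9}$$

Since $x_*\in S(\delta^2)\subseteq K_\delta$, Corollary 3 and (9) imply $U_\delta\ge r(\delta^2)^2$. Take $\epsilon$ from Lemma 2, and a grid value $\delta$ with $\epsilon\le\delta^2\le4\epsilon$. Then $U_\delta\ge c^2\epsilon/2\ge c^2\delta^2/8$, so $\hat c\ge c$.

Conversely, every point of $K_\delta\subseteq S(4\delta^2)$ is within $2c\delta$ of $\Omega_*$. By (9), both the diameter of $\Gamma K_\delta$ and the maximum of $\psi$ on $K_\delta$ are at most $4c\delta$. Corollary 3 now gives $U_\delta\le O(\sqrt{d\log m}+k_0)\,c^2\delta^2$, which proves the upper bound.

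It remains to implement Step 5 when $k_0\ge1$. By (8), $Z_*$ is the intersection of $P$ with an affine subspace. In coordinates on its affine hull, it is therefore described by at most $m$ inequalities in $k$ variables. Thus $\psi(x)$ is the value of a linear program with $k+1$ variables and at most $m+2k$ inequalities, and $x$ enters only its right-hand side.

The dual feasible set of this program does not depend on $x$. It has at most $(m+2k+1)^{k+1}=m^{O(k)}$ basic solutions, where we used that $k\le m$ because $P$ is bounded. Enumerating them expresses $\psi$ as a maximum of $m^{O(k)}$ affine functions. Each can be maximized over $K_\delta$ by one linear program. $\square$

**Remark:** For the LASSO, take $z=(x,t)$ with $-t\le x\le t$, and penalize and bound $\sum_jt_j$. At optimality $t=|x|$, so $\Pi$ is injective on the convex set $Z_*$. Hence $k=k_0=\dim\Omega_*$.

## 4 Hardness of approximating the growth parameter

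In this section, we show that both the factor and the running time in Theorem 4 have matching lower bounds. It suffices to consider LASSO problems

$$F(x)=\|Ax-b\|^2+2\|x\|_1,\qquad\Omega=\{x:\|x\|_1\le B_0\}.\tag{10}$$

As in [27], the ball only makes the domain compact. In all our instances it contains every unconstrained minimizer in its interior. We begin with the simpler case.

### 4.1 Problems with a unique solution

We use the following refutation form of the planted sparse vector hypothesis.

**Hypothesis.** *For every $\gamma>0$, no randomized polynomial-time test behaves as follows for all large even $d$. Given a $(d/2)\times d$ matrix with its entries rounded to precision $1/d$, it accepts a standard Gaussian matrix with probability at least $2/3$. It rejects, with probability at least $2/3$, every matrix that has a nonzero null vector with at most $d^{1/2+\gamma}$ nonzero entries.*

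This is an unproved average-case assumption. It is supported by the low-degree lower bound of Mao and Wein [19] for detecting a sparse vector in a random subspace. It also agrees with the square-root barrier for known efficient nullspace certificates [14, 1].

**Theorem 5.** *Under the Hypothesis, for every $\gamma>0$, no polynomial-time algorithm approximates $c$ within $d^{1/4-\gamma}$ on all problems (10) with a unique solution.*

*Proof.* Let $A_0$ be the matrix to be tested and $A$ its rounding. Then $\|(A-A_0)x\|\le\|x\|_1$ for all $x$. Take $b=0$ and $B_0=1$ in (10). The unique solution is $0$.

Suppose $A_0$ is Gaussian. With probability $1-e^{-\Omega(d)}$, the matrix $\sqrt{2/d}\,A_0$ has the $\ell_2$-robust null space property of order $\Omega(d)$ [8, Theorems 6.13 and 9.2]. Applying it to the largest entries of $x$ gives an absolute constant $C$ such that

$$\sqrt d\,\|x\|\le C(\|x\|_1+\|A_0x\|)\qquad\forall x.$$

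On $\Omega$ this implies $d\|x\|^2\le C^2(2\|x\|_1+\|Ax\|)^2\le4C^2F(x)$. The algorithm would therefore return $\hat c\le2Cd^{-1/4-\gamma}$.

Suppose instead that $A_0x=0$, where $\|x\|_1=1$ and $x$ has at most $d^{1/2+\gamma}$ nonzero entries. Then $F(x)\le3$ and $\|x\|^2\ge d^{-1/2-\gamma}$. So $\hat c\ge d^{-1/4-\gamma/2}/\sqrt3$. For large $d$, thresholding $\hat c$ gives a test that the Hypothesis excludes. $\square$

### 4.2 Problems with many solutions

When $\Omega_*$ is a polytope, the growth parameter can be determined near just one of its many faces. We exploit this by imposing a constraint on an exponentially contracted copy of the variables. If the constraint is redundant, it does no harm. Otherwise, a point can be far from $\Omega_*$ while its residual is exponentially small.

**Theorem 6.** *Fix $\gamma\in(0,1)$. Consider problems (10) with at most $d$ rows, whose data are integers of magnitude at most $d$. It is NP-hard to distinguish*

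$$c\le d\qquad\text{from}\qquad c\ge2^{d^{1-\gamma}},$$

*even if an optimal solution is supplied. Under the exponential time hypothesis, no algorithm distinguishes these cases in time $f(k)\,d^{o(k)}$, where $k=\dim\Omega_*$ and $f$ is any computable function.*

*Proof.* We reduce from deciding whether a graph on $\{1,\dots,\nu\}$ has a clique of size $\kappa$, where $2\le\kappa\le\nu$. Below, $C$ denotes quantities bounded by fixed polynomials in $\nu$. They may change from line to line, but they never depend on the integer $R$ chosen at the end.

*Step 1: a polytope that encodes cliques.* For $y=(s_1,t_1,\dots,s_\kappa,t_\kappa)$ and a vertex $a$, define

$$D_{ia}(y)=t_i-2as_i+a^2,\qquad\omega(y)=\sum_{i=1}^\kappa\min_aD_{ia}(y).$$

Call a pair $(a,a')$ forbidden if its vertices are equal or nonadjacent. Let $\mathcal A$ be the following list of $O(\nu^4)$ affine functions:

$$1,\quad s_i,\quad t_i,\quad\nu-s_i,\quad\nu^2-t_i,\quad D_{ia},\quad D_{ia}+D_{ja'}-1\ \ (i<j,\ (a,a')\text{ forbidden}).$$

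Let $Q=\{y:\alpha(y)\ge0\ \forall\alpha\in\mathcal A\}$. The point $y^\circ$ with all $s_i=1$ and $t_i=2$ satisfies $\alpha(y^\circ)\ge1$ for every $\alpha\in\mathcal A$.

If $a_1,\dots,a_\kappa$ form a clique, set $s_i=a_i$ and $t_i=a_i^2$. Then $D_{ia}=(a-a_i)^2$, so this point lies in $Q$ and has $\omega=0$.

If there is no clique, then $\omega\ge1$ throughout $Q$. Indeed, among the vertices attaining the minima in $\omega(y)$, two form a forbidden pair. Their terms sum to at least one, and the other terms are nonnegative.

*Step 2: the LASSO instance.* The coordinates of $x$ are $x_{\alpha,l}$ for $\alpha\in\mathcal A$ and $0\le l\le R$, together with $w_i$, $v_{ia}$ and a slack $x_0$. We read $y$ from the coordinates $x_{s_i,0}$ and $x_{t_i,0}$. Write $Ex=e$ for the system

$$x_{\alpha,0}=\alpha(y),\qquad2x_{\alpha,l}=x_{\alpha,l-1}\ \ (1\le l\le R),\qquad w_i+v_{ia}=x_{D_{ia},R},\tag{11}$$

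$$\sum_iw_i=x_{1,R}.\tag{12}$$

The trivial equations for $x_{s_i,0}$ and $x_{t_i,0}$ are omitted. Put $\tau=2^{-R}$. Apart from $x_0$, the nonnegative solutions of $Ex=e$ are parametrized by the pairs $(y,w)$ with

$$y\in Q,\qquad0\le w_i\le\tau\min_aD_{ia}(y),\qquad\sum_iw_i=\tau.\tag{13}$$

In particular, a point $y\in Q$ extends to such a solution exactly when $\omega(y)\ge1$.

The chains in (11) decay geometrically. So we can choose an integer $B\le C$ such that, in every nonnegative solution of (11), the coordinates other than $x_0$ sum to at most $B$. Set $B_0=2B$ and

$$
\begin{aligned}
F(x)&=\|Ex-e\|^2+(\mathbf 1^\top x-B-1)^2+2\|x\|_1\\
&=\|Ex-e\|^2+(\mathbf 1^\top x-B)^2+4\|x^-\|_1+2B+1,
\end{aligned}\tag{14}
$$

where $x^-$ is the negative part of $x$. This is a problem (10) with $d-3\kappa+1$ rows. Since $\omega(y^\circ)\ge1$, the point $y^\circ$ gives an explicit minimizer. Hence

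$$F_*=2B+1,\qquad\Omega_*=\{x\ge0:Ex=e,\ \mathbf 1^\top x=B\},\qquad\dim\Omega_*\le3\kappa.$$

*Step 3: a clique makes $c$ large.* Let $y$ be the point built from the clique in Step 1. Take $w=0$, solve (11), and choose $x_0\ge0$ so that $\mathbf 1^\top x=B$. Only (12) is violated, and $F(x)-F_*=\tau^2$.

The $y$-part $y'$ of any minimizer satisfies

$$1\le\omega(y')\le\sum_i\big(D_{ia_i}(y')-D_{ia_i}(y)\big)\le C\|y'-y\|.$$

Thus $\operatorname{dist}(x,\Omega_*)\ge1/C$, and $c\ge2^R/C$.

*Step 4: without a clique, $c$ is small.* Take any $x\in\Omega$ and put

$$\rho=\|Ex-e\|_1+|\mathbf 1^\top x-B|+\|x^-\|_1.$$

By (14) and $\|x^-\|_1\le2B$, we have $\rho\le C\sqrt d\,(F(x)-F_*)^{1/2}$. We will construct $x'\in\Omega_*$ with $\|x-x'\|_1\le C\rho$.

First, $\alpha(y)\ge-\rho$ for every $\alpha\in\mathcal A$. Hence $y'=(y+\rho y^\circ)/(1+\rho)$ lies in $Q$, and $\|y'-y\|_1\le C\rho$ because $\|y\|_1\le2B$.

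Next, set $x'_{\alpha,l}=2^{-l}\alpha(y')$. For fixed $\alpha$, let $\eta_l=x_{\alpha,l}-x'_{\alpha,l}$. Then $|\eta_0|\le C\rho$, and $2\eta_l-\eta_{l-1}$ is a coordinate of $Ex-e$. Summing over $l$ gives

$$2\sum_{l\ge1}|\eta_l|\le\sum_{l\ge0}|\eta_l|+\rho,\qquad\text{so}\qquad\sum_{l\ge0}|\eta_l|\le2|\eta_0|+\rho\le C\rho.$$

This bound does not depend on $R$.

Now let $\bar w_i=\tau\min_aD_{ia}(y')\ge0$. The residuals of (11) and (12) show that

$$-\rho\le w_i\le\bar w_i+C\rho,\qquad\Big|\sum_iw_i-\tau\Big|\le C\rho.$$

Clip each $w_i$ to $[0,\bar w_i]$, which costs at most $C\rho$ in total. Since there is no clique, $\sum_i\bar w_i=\tau\omega(y')\ge\tau$. We can therefore raise or lower the clipped values within these intervals until they sum to $\tau$, at a further cost of at most $C\rho$. The resulting pair $(y',w')$ satisfies (13).

Finally, define $v'$ by (11) and $x'_0$ by $\mathbf 1^\top x'=B$. These coordinates are nonnegative, and they differ from $v$ and $x_0$ by at most $C\rho$ in total. Thus $x'\in\Omega_*$ and $\|x-x'\|_1\le C\rho$. It follows that $c\le C\sqrt d$.

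*Step 5: parameters.* We have $R\le d\le O(\nu^4)R$. Take $R$ to be a sufficiently large fixed power of $\nu$, depending only on $\gamma$. For large $\nu$, all data then have magnitude at most $d$, and

$$C\sqrt d\le d,\qquad2^R/C\ge2^{d^{1-\gamma}}.$$

This proves NP-hardness. Moreover, $d$ is a fixed polynomial in $\nu$ and $k\le3\kappa$. An algorithm with running time $f(k)d^{o(k)}$ would therefore decide the clique problem in time $f'(\kappa)\nu^{o(\kappa)}$ for some computable $f'$. The exponential time hypothesis excludes this [6]. $\square$

**Remark:** Small values of $c$ correspond to graphs without a clique. So, unless NP = coNP, some LASSO problems with $c\le d$ admit no polynomial-size, efficiently checkable proof even of $c<2^{d^{1-\gamma}}$. This limits every efficiently verifiable formula for an error bound constant.

## 5 Applications

In this section, we describe the problems covered by our results and the consequences for SVRG.

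**Piecewise convex quadratic problems.** The square, squared hinge and Huber losses have the form (7) on a polyhedral domain. This remains true with $\ell_1$, $\ell_\infty$ or $\ell_{1,\infty}$ penalties or constraints. Theorem 4 therefore covers all the PCQ examples listed in [27].

**Other losses and Hölderian error bounds.** Theorem 2 also applies to logistic and $\ell_p$ regression. Suppose the solution $x_*$ is unique. Let $\epsilon_j=2^{-j}\epsilon_0$ for $0\le j\le\lceil\log_2(\epsilon_0/\epsilon)\rceil$, and for $\theta\in(0,1/2]$ define

$$\hat c_\theta=\max_j\frac{\sqrt{V(\epsilon_j)}}{(\epsilon_j/2)^\theta}.$$

Then $\|x-x_*\|\le\hat c_\theta(F(x)-F_*)^\theta$ whenever $\epsilon\le F(x)-F_*\le\epsilon_0$. If this Hölderian error bound holds on $\Omega$ with constant $c_\theta$, then $S(\epsilon_j)$ has diameter at most $2c_\theta\epsilon_j^\theta$. Hence $\hat c_\theta\le6(d\log2m)^{1/4}c_\theta$. The same logarithmically many convex programs serve all exponents $\theta$ at once.

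**The need for adaptive SVRG.** An epoch length of $81L\hat c^{\,2}$ is justified whenever $\hat c\ge c$ [27, Theorem 2]. With a unique solution, Algorithm 1 gives such a length within a factor $O(\sqrt{d\log m})$ of the one prescribed by the true $c$. Theorem 5 indicates that a loss of $d^{1/2-o(1)}$ cannot be avoided.

With many solutions the loss is exponential. Unless P = NP, every polynomial-time upper bound on $c$ prescribes exponentially long epochs on infinitely many instances with $c\le d$. On those same instances, the adaptive method of [27] has complexity polynomial in $d$ and $\log(1/\epsilon)$. So its search cannot be replaced by computing a valid constant in advance.

**Limitations.** Algorithm 1 begins by solving the problem. It certifies an error bound on the whole domain, but it does not speed up a single solve. The optimality of the exponent $1/4$ rests on an average-case hypothesis, and we do not know whether it follows from P ≠ NP. Our results also do not cover the nuclear norm.

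# Supplementary Materials

## 1 Proof of Lemma 1

*Proof.* Write $y=M(z-z_*)$ and

$$\Sigma=\{0\}\cup\{\pm2^{-l}\delta:0\le l\le\lceil\log_2m\rceil\}.$$

Consider the pairs $(z,t)$ satisfying

$$z\in P,\qquad t_j\ge2\sigma y_j-\sigma^2\quad(\forall j,\ \forall\sigma\in\Sigma),\qquad\sum_jt_j+\langle g,z-z_*\rangle\le\delta^2.$$

There are $O(m\log m)$ inequalities. They imply $0\le t_j\le\delta^2$, so the polyhedron is bounded. Let $K_\delta$ be its image under $(z,t)\mapsto\Pi z$.

If $z\in P$ and $q(z)-F_*\le\delta^2$, then $t_j=y_j^2$ is feasible by (8). This proves $S(\delta^2)\subseteq K_\delta$.

Conversely, let $(z,t)$ be feasible. Taking $\sigma=\pm\delta$ shows that $|y_j|\le\delta$. If $|y_j|\ge\delta/m$, some $\sigma\in\Sigma$ has the sign of $y_j$ and satisfies $|y_j|/2\le|\sigma|\le|y_j|$. For this $\sigma$,

$$t_j\ge y_j^2-(y_j-\sigma)^2\ge\tfrac34y_j^2.$$

The remaining coordinates contribute at most $\delta^2/m$ to $\|y\|^2$. By (8), $q(z)-F_*\le\frac43\delta^2+\delta^2/m\le4\delta^2$. $\square$

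## 2 Proof of Lemma 2

We use the following consequence of the Frank–Wolfe theorem and [26]. A rational quadratic function that is bounded above on a nonempty rational polyhedron has a maximizer of polynomial bit length. Below, "poly" denotes fixed polynomials in $N$.

*Proof.* The case $c=0$ is trivial, so assume $c>0$. By (8),

$$Z_*=\{z\in P:M(z-z_*)=0,\ \langle g,z-z_*\rangle=0\}.$$

Hoffman's bound [11] and Cramer's rule give, for $z\in P$,

$$\operatorname{dist}(z,Z_*)\le2^{\rm poly}\big(\|M(z-z_*)\|+\langle g,z-z_*\rangle\big).$$

Since $q-F_*\le2^{\rm poly}$ on $P$, this implies $c\le2^{\rm poly}$.

Because $c>0$, some vertex of $P$ is mapped outside $\Omega_*$. The squared distance from its image to $\Omega_*$ is the positive optimal value of a quadratic program of polynomial size. Hence $c\ge2^{-\rm poly}$. We can therefore choose a power of two $\lambda\in[c^2/2,c^2)$ of polynomial bit length.

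Consider the pairs $(z,z')\in P\times Z_*$ for which $\Pi z'$ is the projection of $\Pi z$ onto $\Omega_*$. Since $\lambda<c^2$, the quadratic function

$$H(z,z')=\|\Pi(z-z')\|^2-\lambda(q(z)-F_*)$$

is positive at one such pair. These pairs are characterized by the KKT conditions of the projection problem, which are linear apart from complementarity. Fix the complementarity pattern of a pair at which $H>0$. This gives a rational polyhedron of polynomial description length in $z$, $z'$ and the multipliers, and every point of it is a projection pair.

The function $H$ is bounded on this polyhedron, because $P$ is bounded. So it has a maximizer of polynomial bit length, at which $H>0$. At this maximizer $\Pi z\notin\Omega_*$. Therefore $\epsilon=q(z)-F_*$ is a positive rational number of polynomial bit length, and it lies in $[4^{-J},4^J]$ for a suitable polynomial $J$. Finally,

$$r(\epsilon)^2\ge\|\Pi(z-z')\|^2>\lambda\epsilon\ge c^2\epsilon/2.\qquad\square$$
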